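\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\expo}{\operatorname{expo}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Reconstruction Cost of Accuracy in\\ Federated Gradient Boosting Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Gradient Boosting Decision Trees (GBDTs) can be trained without encryption or differential privacy, on the understanding that the messages may leak some information but not the raw records. We determine what accuracy this weaker promise allows. We consider ensembles of trees of fixed depth $D\ge3$ on $d\to\infty$ independent, uniformly binned features, with Gaussian label noise, $N\gg d^D$ records in total, and $n$ records per party. Interaction and communication are unlimited. The observer sees all messages, knows the population distribution, and is computationally unbounded. We prove that if $n\ll d^{D-1}$, every protocol that matches the minimax risk of pooled training lets the observer, for some target function, reconstruct almost all features of almost all records (up to complementation if the features are binary). We also find the exact best accuracy when all but a given fraction of the records must stay hidden. The threshold is sharp: for subexponential $n\gg d^{D-1}$, pooled accuracy is attainable while only a vanishing fraction of the records is exposed. A version with a logarithmic loss holds for learning a single noisy tree among polylogarithmically many parties, where the observer does not know the target.
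\end{abstract}

\section{Introduction}
In horizontal federated learning, several parties hold records with the same features and train one model while each record stays with its owner. Gradient Boosting Decision Trees (GBDTs)~\cite{xgboost} are a common choice of model. The messages exchanged in training can be protected by cryptography~\cite{liu,bonawitz}, which costs time, or by differential privacy~\cite{zhao}, which costs accuracy.

Li, Wen, and He~\cite{simfl} proposed a third route with their SimFL framework. Following~\cite{du}, they ask only that the raw data cannot be derived, in the sense that infinitely many inputs are consistent with what an adversary sees. Under this requirement they report accuracy close to that of training on the pooled data, which they call ALL-IN. They also point out that the consistent inputs could all lie near one another, and they leave open how much this matters. Read literally, the requirement is met even by publishing every record after rounding. The substantive question is therefore the following. \emph{Can a protocol with visible messages be as accurate as ALL-IN while its records cannot be recovered even approximately?} Three lines of work bear on this question without answering it.

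\emph{Attacks on particular releases:} A private attribute can be recovered from accurate subset sums~\cite{dinur} or marginals~\cite{krsu} when the other attributes are known. Records can be recovered from neural network gradients~\cite{wang} and, empirically, from existing federated tree systems~\cite{timber}. The closest result is due to Iurada et al.~\cite{iurada}. For random features with $n=O(d)$ records and $\omega(nd\log^2 d)$ parameters, they show that $n$ points whose feature vectors span those of the data must each be near a record. They identify $nd$ parameters as the threshold for reconstruction, and the same count appears here. In all these results the release is fixed in advance, so a designer can respond by sending something else.

\emph{Lower bounds under other constraints:} Bounds for whole classes of protocols are known under communication limits~\cite{braverman,dagan,barnes} and under differential privacy~\cite{cai}, including the weak local privacy used to prevent reconstruction~\cite{bhowmick}. A protocol that merely resists reconstruction need not obey either constraint.

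\emph{Memorization:} For certain tasks the trained model itself must retain its training data~\cite{brown,attias,levi}. In our tasks the model need not do so. The exposure is caused by federation.

We answer the question for independent, uniformly distributed features, the setting of the error analysis in~\cite{simfl}. Our observer sees all messages and has unlimited computing power. Let there be $d\to\infty$ features, $n$ records per party and $N$ records in total, and let the trees have depth $D\ge 3$. The first two results concern regression with Gaussian noise, fixed $D$, $N\gg d^D$, and an observer who knows the population distribution.

First, if $n\ll d^{D-1}$, the answer is no. One attack, which resamples each party's data given the transcript, works against every protocol. If the protocol matches the minimax risk of ALL-IN, then for some target the attack recovers almost the whole feature table (Theorem~\ref{thm:lower}).

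Second, we give matching protocols (Theorem~\ref{thm:upper}). When $n\ll d^{D-1}$ and all but a fraction $p$ of the records must stay hidden, it is asymptotically optimal to publish the fraction $p$ with the largest gradients and discard the rest. Hashing, aggregation, noise and interaction gain nothing over this. When $n\gg d^{D-1}$ and $n$ is subexponential, the answer becomes yes.

Third, exposure does not require a large model or a large sample. It occurs, with a logarithmic loss, when polylogarithmically many parties learn one noisy classification tree, and the observer then needs no knowledge of the target (Theorem~\ref{thm:single}).

\section{Preliminaries}

\paragraph{Tree Ensembles}
Each feature takes one of $B\ge2$ values, its bin, and $x$ is uniform on $[B]^d$. Quantile binning of independent continuous features gives this distribution. Norms of functions are $L^2$ norms under it.

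A GBDT model is a sum of trees with threshold splits. Let $\mathcal G$ be the set of all sums of trees of depth at most $D$. A leaf depends on at most $D$ features, and every product of $D$ threshold indicators is a leaf. Hence $\mathcal G$ is the span of the functions of at most $D$ features.

Fix an orthonormal basis $1,h_1,\dots,h_{B-1}$ of the functions on $[B]$. The products $\prod_{a\in S}h_{b_a}(x_a)$ with $|S|\le D$ form an orthonormal basis of $\mathcal G$. We collect them in a vector $\Phi(x)\in\mathbb R^K$, and those with $|S|=D$ in $\phi(x)\in\mathbb R^{K_D}$. Here $K_D=\binom dD(B-1)^D$, and $K=(1+o(1))K_D$ for fixed $B$ and $D$. Since $\sum_b h_b(u)h_b(v)=B\one\{u=v\}-1$, we have $\norm{\Phi(x)}^2=K$ and $\norm{\phi(x)}^2=K_D$ for all $x$.

\paragraph{Overlap}
For $x,x'\in[B]^d$, put $u_a=(B\one\{x_a=x'_a\}-1)/(B-1)\in[-1,1]$ and define
\begin{equation}\label{eq:kernel}
\ov(x,x')=\frac1d\sum_{a=1}^d u_a,\qquad
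\kappa(x,x')=\frac{\langle\phi(x),\phi(x')\rangle}{K_D}=\binom dD^{-1}\sum_{|S|=D}\prod_{a\in S}u_a .
\end{equation}
Overlap $\rho$ means agreement on a fraction $\rho+(1-\rho)/B$ of the features. The overlap is the inner product of the unit vectors $(h_b(x_a))_{a,b}/\sqrt{d(B-1)}$ associated with $x$ and $x'$. For fixed $x'$ and uniform $x$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\PP(|\ov(x,x')|>t)\le 2e^{-dt^2/2}.
\end{equation}

\paragraph{Protocols}
A protocol is a finite sequence of messages, each an arbitrary real vector. The earlier messages determine who speaks next. A message is a function of the earlier messages and of its sender's data and private coins. A coordinator without data may also speak, for example to announce public coins. The last message is the model, which may be any function. We write $\tau$ for the transcript.

We use the standard \emph{product property}, which follows by induction on the messages. If the parties' datasets are independent, then they remain independent given any prefix of $\tau$, and a message changes the conditional law of its sender's dataset only.

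\section{Problem Statement}
There are $M$ parties $P_1,\dots,P_M$. Party $P_m$ holds a dataset $I_m$ of $n$ records, and $N=Mn$. Except in Section~\ref{sec:single}, the records are independent copies of $(x,y)$ with
\[
y=f(x)+g,\qquad f\in\mathcal G,\quad \norm f\le1,
\]
where $g\sim\mathcal N(0,1)$ is independent of $x$. Thus $g$ is the negative gradient of the squared loss at the best model. In this setting $B\ge 2$ and $D\ge3$ are fixed, $d\to\infty$, and $N/K\to\infty$.

The risk of a protocol $\Pi$ with output $\hat f$ is $R(\Pi)=\sup_f\E\norm{\hat f-f}^2$. The optimal risk of ALL-IN is $(1+o(1))K/N$, as Appendices~\ref{app:lower} and~\ref{app:upper} also show. We therefore define the \emph{relative accuracy}
\[
\acc(\Pi)=\frac{K/N}{R(\Pi)} .
\]
A protocol with relative accuracy $0.9$ is as good as pooling $90\%$ of the records.

{\bf Privacy model.} We make the requirement of~\cite{simfl} quantitative, in the spirit of reconstruction robustness~\cite{bhowmick,balle}. Unlike the informed adversary of~\cite{balle}, our observer knows none of the records.

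\begin{definition}[Exposure]
An \emph{attack} is a randomized map from $\tau$ to a list of $n$ guesses in $[B]^d$ for each party. It may depend on the protocol and on $f$. A record $(x,y)$ is \emph{$\rho$-exposed} if $|\ov(x,x')|>\rho$ for some guess $x'$ on the list for its party. The exposure $\expo_\rho(\Pi)$ is the supremum, over $f$ and over attacks, of the expected fraction of records that are $\rho$-exposed.
\end{definition}

Knowing $f$ says nothing about the features. By~\eqref{eq:tail}, an attack that ignores $\tau$ exposes an expected fraction of at most $2ne^{-d\rho^2/2}$. For $\rho\ge1/2$ the absolute value matters only when $B=2$, where it lets a guess stand for its complement.

{\bf Problem definition.} We ask for the largest relative accuracy that is compatible with a given exposure, over all protocols.

\section{The Resampling Attack}

\paragraph{An Overview of the Attack}
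The observer draws a fresh dataset from among those consistent with the transcript, weighted by their conditional probability (Algorithm~\ref{alg:attack}). The privacy model of~\cite{simfl} asks that there be many consistent datasets. We show that accuracy forces a typical one to be close to the true one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A transcript $\tau$, a population distribution}
\KwOut{A list of $n$ guesses for each party}
\For{each party $P_m$}{
Draw $I'_m$ from the conditional law of $I_m$ given $\tau$\;
Output the $n$ feature vectors of $I'_m$\;
}
\caption{The resampling attack}\label{alg:attack}
\end{algorithm}

\subsection{From Gradients to Records}
The useful content of a party's data is the vector $\sum_i g_i\phi(x_i)$, which is the top-order part of its gradient histograms over all sets of $D$ features. The next lemma bounds how much of this vector a transcript can reveal in terms of the success of the attack.

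\begin{lemma}\label{lem:key}
Let $d$ exceed an absolute constant, and suppose $3\le D\le d^{1/4}$, $n\le d^D$, and $r\in(0,1)$ with $r^2\ge2d^{-1/4}$. Let $Z=(x_i,w_i)_{i\le n}$, where the $x_i$ are uniform on $[B]^d$, the $w_i\in[-1,1]$ are symmetric, and all are independent. Let $W$ be any random variable, and let $Z'=(x'_j,w'_j)_{j\le n}$ be a conditionally independent copy of $Z$ given $W$. Put $\rho_i=\max_j|\ov(x_i,x'_j)|$. Then
\[
\frac1{K_D}\,\E\Big\lVert \E\Big[\sum_i w_i\phi(x_i)\,\Big|\,W\Big]\Big\rVert^2
\le \E\sum_i w_i^2\rho_i^{D-2}\one\{\rho_i>r\}+n\eta,
\]
where
\[
\eta=200\sqrt D\,\big(r+\sqrt{D/d}\big)^{D-2}\ln B+2\sqrt{nd\,(52D/d)^D\ln B}+5d^{-1/4}r^{-2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The left side equals $\E\sum_{i,j}w_iw'_j\kappa(x_i,x'_j)$, an instance of the two-replica identity of Bayesian inference~\cite{zk}. A protocol might hope to make this sum large through many small overlaps and no large one. Excluding this for all $B^{nd}$ possible lists by a union bound is too costly, but it suffices to exclude it for each of the $B^d$ possible guesses. This succeeds when $nd\ll d^D$. The split into small and large overlaps resembles the light and heavy pairs of~\cite{fks}.

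\section{Theoretical Analysis}
For $p\in[0,1]$, let $t_p\in[0,\infty]$ satisfy $\PP(|g|>t_p)=p$, and define
\[
\Psi(p)=\E\big[g^2\one\{|g|>t_p\}\big].
\]
This is the share of the squared gradient carried by the fraction $p$ of records with the largest gradients. The function $\Psi$ is continuous and increases strictly from $0$ to $1$.

\subsection{Privacy Level of Accurate Protocols}

\begin{theorem}\label{thm:lower}
Fix $B\ge2$ and $D\ge3$. Let $d\to\infty$ with $N/K\to\infty$ and $n=o(d^{D-1})$. For every protocol $\Pi$ and every $\rho\in(0,1)$, writing $p=\expo_\rho(\Pi)$, we have
\[
\acc(\Pi)\le\Psi(p)+(1-\Psi(p))\,\rho^{D-2}+o(1),
\]
where the $o(1)$ term depends on neither $\Pi$ nor $\rho$. In particular, if $\acc(\Pi)\to1$, then $\expo_{\rho}(\Pi)\to1$ for some sequence $\rho\to1$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, combines Lemma~\ref{lem:key} with the van Trees inequality~\cite{gill}, applied to transcripts as in~\cite{barnes,cai}. As an illustration, take $D=8$, the depth used in~\cite{simfl}. In the limit, relative accuracy $0.9$ forces more than $39\%$ of all records to be exposed at overlap $0.8$.

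\subsection{The Error of Two Matching Protocols}
The first protocol fits a pilot model on a negligible share of the data. It then publishes in full the records with large residuals, a selection rule borrowed from gradient-based one-side sampling~\cite{lightgbm}. Of every other record it publishes the residual and a random fraction $q$ of the features. The second protocol performs two boosting steps over all of $\mathcal G$, using slightly noisy gradient sums from each party.

\begin{theorem}\label{thm:upper}
Fix $B\ge2$ and $D\ge3$. Let $d\to\infty$ with $N/K\to\infty$ and $\ln n=o(d)$.
\begin{itemize}
\item[(a)] For fixed $p\in[0,1]$ and $q\in[0,1)$, not both zero, there is a two-round protocol with
\[
\acc(\Pi)\ge\Psi(p)+(1-\Psi(p))\,q^D-o(1)
\]
and $\expo_\rho(\Pi)\le p+o(1)$ for every fixed $\rho>q$.
\item[(b)] If $n/d^{D-1}\to\infty$, there is a two-round protocol with $\acc(\Pi)\to1$ and $\expo_\rho(\Pi)\to0$ for every fixed $\rho>0$.
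\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Consider the protocols whose exposure is at most $p+o(1)$ at every fixed overlap. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, their best limiting relative accuracy is exactly
\[
\Psi(p)\quad\text{if } n\ll d^{D-1},\qquad\qquad 1\quad\text{if } d^{D-1}\ll n\le e^{o(d)}.
\]
When partial exposure of every record is allowed, the two bounds have the same form, with exponents $D-2$ and $D$. We do not close this gap.

The theorems also apply to secure aggregation~\cite{bonawitz} within fixed, disjoint cohorts of equal size, because a cohort then acts as one party. A cohort needs order $d^{D-1}$ records before it can both contribute fully and resist reconstruction.

\subsection{Learning a Single Tree}\label{sec:single}
We now drop the assumption $N\gg d^D$ and turn to classification. Let $B=2$ and write $x\in\{\pm1\}^d$. The coordinates of $\phi$ are then the parities $\chi_S(x)=\prod_{a\in S}x_a$ with $|S|=D$, each of which is a tree of depth $D$. Under $\PP_S$, the label $y\in\{\pm1\}$ equals $\chi_S(x)$ with probability $(1+\alpha)/2$, where $0<\alpha<1$. A protocol \emph{learns} if, for every $S$, with probability at least $1/2$ it outputs a classifier whose error is within $\alpha/8$ of that of $\chi_S$.

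Put $\Gamma=N\alpha^2$. By Hoeffding's inequality, ALL-IN learns once $\Gamma\ge8\ln(2K_D)$, by choosing the parity most correlated with the labels. Its output has at most $D\log_2d$ bits, far fewer than one record. A protocol is \emph{one-round} if each party sends one message, which depends only on its data, its coins and public coins.

\begin{theorem}\label{thm:single}
Fix $\beta<1$ and let $d\to\infty$. Suppose that $D\ge3$ and $\Gamma\ge1$ are at most polylogarithmic in $d$, that $n\le d^{\beta(D-1)}$, and that $M/\Gamma^2\to\infty$. Put $\rho=(10^6\sqrt D\,\Gamma)^{-1/(D-2)}$. For large $d$, every protocol that learns admits an attack, not depending on $S$, that $\rho$-exposes at least
\[
\frac{N}{13000\,\Gamma}
\]
records in expectation when $S$ is uniformly random. For one-round protocols the bound improves to $N\ln K_D/(11\,\Gamma)$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. Suppose that $\Gamma=O(\ln K_D)$, so that the protocol uses at most a constant factor more data than ALL-IN does above. Then it exposes a fraction $\Omega(1/(D\ln d))$ of all records, and a constant fraction if it has one round. The overlap $\rho$ tends to $1$ as soon as $D\gg\ln\ln d$.

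Some lower bound on $M$ is necessary. Let each party multiply all its feature vectors coordinatewise by one secret uniform sign vector, multiply all its labels by one secret uniform sign, and publish the result. This preserves $\sum_m|\sum_{I_m}y\chi_S(x)|$ for every $S$. By a union bound over sets and over $2^M$ sign patterns, maximizing this sum learns once $\Gamma\ge8\ln(2^{M+1}K_D)$. The maps $(x,y)\mapsto(x\odot z,\,y\chi_S(z))$ preserve $\PP_S$ and can be absorbed into the masks, so each feature vector remains uniform given $\tau$. Thus $M=O(\ln K_D)$ parties can learn with $\Gamma=O(\ln K_D)$ and negligible exposure, although a single identified record would undo its party's mask.

\subsection{Communication Efficiency}
One may try to keep the overhead low by protecting only a small part of the traffic. We model protected traffic, including shared keys and messages to a trusted aggregator, as a part of $\tau$ that is perfectly hidden from the observer.

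\begin{corollary}\label{cor:bits}
Under the assumptions of Theorem~\ref{thm:lower}, suppose that $\acc(\Pi)\to1$ and that $\tau$ consists of a visible part and at most $b$ hidden bits. Then for some $f$, the mutual information between the visible part and the $N$ feature vectors is at least $(1-o(1))Nd\log_2B-b$ bits.
\end{corollary}

The proof is in Appendix~\ref{app:bits}. The feature table has $Nd\log_2B$ bits. Hence any fixed fraction of it can be kept secret only by protecting at least that much traffic, to first order. Taking the visible part to be the public coins also shows that matching ALL-IN requires, to first order, as many bits as sending the raw features.

\section{Conclusions}
For tree ensembles of fixed depth $D\ge3$ on independent uniform features with Gaussian noise, the number of records per party decides whether relaxed privacy is compatible with pooled accuracy. Well below $d^{D-1}$, pooled accuracy makes almost all records recoverable from the full transcript by an unbounded observer who knows the population. Well above it, slight noise protects almost all of them. Our attack need not run in polynomial time, and no general attack can if secure computation is possible. It remains open to treat $D=2$ and dependent features, to close the gap between the exponents $D-2$ and $D$, and to remove the logarithmic loss for interactive protocols in Theorem~\ref{thm:single}.

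\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
\begin{proof}
Put $s=\sqrt{D/d}$. We first show that for every pair of points,
\begin{equation}\label{eq:kbounds}
|\kappa-\ov^D|\le D^2/d,\qquad |\kappa|\le6\sqrt D\,(|\ov|+s)^D .
\end{equation}
By~\eqref{eq:kernel}, $\kappa$ and $\ov^D$ are the means of a product of $D$ of the numbers $u_a$, sampled without and with replacement respectively. A repetition has probability at most $D^2/(2d)$, which gives the first bound.

For the second bound, note that $\binom dD\kappa$ is the coefficient of $z^D$ in $\prod_a(1+zu_a)$. On the circle $|z|=t$ we have $|1+zu_a|^2\le\exp(2u_a\operatorname{Re}z+t^2)$, so the product has modulus at most $\exp(dt|\ov|+dt^2/2)$. Take $A=|\ov|+s$ and $t=D/(dA)$. The exponent is $D|\ov|/A+Ds^2/(2A^2)\le D$, and Cauchy's estimate gives $\binom dD|\kappa|\le(edA/D)^D$. Now use $\binom dD\ge d^D/(2\,D!)$ and $D!\le e\sqrt D(D/e)^D$.

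By conditional independence, the left side of the lemma equals
\[
\E\sum_{i,j}w_iw'_j\,\kappa(x_i,x'_j).
\]
Call a pair $(i,j)$ \emph{far} if $|\ov(x_i,x'_j)|\le r$, and \emph{near} otherwise.

\emph{Far pairs.} For fixed $x'\in[B]^d$, let $\zeta_i(x')=w_i\kappa(x_i,x')\one\{|\ov(x_i,x')|\le r\}$. These variables are independent and symmetric. The far pairs contribute at most $n\,\E G$, where $G=\max_{x'}|\sum_i\zeta_i(x')|$.

Let $c_r=6\sqrt D(r+s)^{D-2}$ and $0<\lambda\le d/(16c_r)$. On the event $|\ov|\le r$, the bound~\eqref{eq:kbounds} gives
\[
\lambda|\kappa|\le\lambda c_r(|\ov|+s)^2\le d\ov^2/8+D/8 .
\]
For uniform $x_i$, the overlap is sub-Gaussian with variance proxy $1/d$, so $\E e^{d\ov^2/4}\le\sqrt2$. Integrating~\eqref{eq:tail} gives $\E\ov^{4D}\le2\,(2D)!\,(2/d)^{2D}\le(2s)^{4D}$. By Minkowski's inequality and~\eqref{eq:kbounds}, $(\E\kappa^4)^{1/2}\le36D(3s)^{2D}$. The Cauchy--Schwarz inequality now yields
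\[
\E\big[\zeta_i^2e^{\lambda|\zeta_i|}\big]\le 2^{1/4}e^{D/8}\cdot36D\,(9D/d)^D\le v:=(52D/d)^D,
\]
where the last step uses $D\ge3$. By symmetry, $\E e^{\pm\lambda\zeta_i}=\E\cosh(\lambda\zeta_i)\le e^{\lambda^2v/2}$. With $H=2d\ln B\ge\ln(2B^d)$, Jensen's inequality gives $\E G\le H/\lambda+n\lambda v/2$. Choosing $\lambda=\min\{d/(16c_r),\sqrt{2H/(nv)}\}$, we obtain
\begin{equation}\label{eq:far}
\E G\le32c_r\ln B+2\sqrt{ndv\ln B}.
\end{equation}

\emph{Near pairs.} We have $|w_iw'_j|\le(w_i^2+w_j'^2)/2$, and the pair $(Z,Z')$ is exchangeable. So the near pairs contribute at most
\[
\E\sum_iw_i^2\,Y_i,\qquad Y_i=\sum_{j:\,(i,j)\text{ near}}|\kappa(x_i,x'_j)|.
\]
Let $\epsilon=d^{-1/4}$, and let $\mathcal E$ be the event that $|\ov(x'_j,x'_l)|\le\epsilon$ for all $j\ne l$. Since $Z'$ has the law of $Z$, \eqref{eq:tail} gives $\PP(\mathcal E^c)\le n^2e^{-\sqrt d/2}$.

Suppose that $\mathcal E$ holds and that $x_i$ has $J$ near guesses. The Gram matrix of their unit vectors has norm at most $1+J\epsilon$. Hence
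\[
Jr^2\le\sum_{j\text{ near}}\ov(x_i,x'_j)^2\le1+J\epsilon ,
\]
and $r^2\ge2\epsilon$ implies $J\le2/r^2$. Using~\eqref{eq:kbounds} and $D^2/d\le\epsilon$, we get
\[
Y_i\le(1+J\epsilon)\rho_i^{D-2}\one\{\rho_i>r\}+J\epsilon\le\rho_i^{D-2}\one\{\rho_i>r\}+4\epsilon/r^2 .
\]
Also $\E[Y_i\one_{\mathcal E^c}]\le n^3e^{-\sqrt d/2}\le\epsilon$ for large $d$, because $\ln n\le d^{1/4}\ln d$. Summing over $i$ and adding $n$ times~\eqref{eq:far} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $f=\langle\theta,\phi\rangle$. Give the coordinates of $\theta$ independent priors with density $\omega^{-1}\cos^2(\pi\theta_k/(2\omega))$ on $[-\omega,\omega]$, where $\omega=K_D^{-1/2}$. Then $\norm f\le1$. The gradient $T_0$ of the logarithm of the prior density satisfies $\E\norm{T_0}^2=\pi^2K_D^2$. Let $\hat\theta$ be the vector of $\phi$-coefficients of $\hat f$, each clipped to $[-\omega,\omega]$. Then $\E\norm{\hat\theta-\theta}^2\le R(\Pi)$.

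The gradient of the log-likelihood of $I_m$ is $T_m=\sum_{i\in I_m}g_i\phi(x_i)$. The prior density vanishes on the boundary of the cube, so integration by parts in each coordinate gives
\[
\E\Big\langle\hat\theta-\theta,\;T_0+\sum_{m=1}^MT_m\Big\rangle=K_D .
\]
Since $\hat\theta-\theta$ is a function of $(\tau,\theta)$, we may replace $T_m$ by $A_m=\E[T_m\mid\tau,\theta]$. We have $\E\langle A_m,T_0\rangle=0$ because $\E[T_m\mid\theta]=0$. For $m\ne m'$, the product property at fixed $\theta$ gives $\E\langle A_m,A_{m'}\rangle=\E\langle T_m,T_{m'}\rangle=0$. By the Cauchy--Schwarz inequality, $K_D^2\le R(\Pi)\,(\sum_m\E\norm{A_m}^2+\pi^2K_D^2)$. That is,
\begin{equation}\label{eq:vt}
\acc(\Pi)\le\frac K{K_D}\Big(F+\frac{\pi^2K_D}N\Big),\qquad F=\frac1{NK_D}\sum_m\E\norm{A_m}^2 .
\end{equation}
Jensen's inequality gives $F\le1$. So every protocol, including ALL-IN, has risk at least $(1-o(1))K/N$.

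For each $\theta$, run Algorithm~\ref{alg:attack} with the population given by $\theta$. Let $\rho_i$ be the largest absolute overlap of record $i$ with a guess for its party, and put $U=N^{-1}\E\sum_ig_i^2\rho_i^{D-2}\le 1$. Fix $L>0$ and $r\in(0,1)$. For each $\theta$ and each party, apply Lemma~\ref{lem:key} with $W=\tau$ and $w_i=g_i\one\{|g_i|\le L\}/L$. The remaining part of $T_m$ has second moment $nK_D\delta_L$, where $\delta_L=\E[g^2\one\{|g|>L\}]$. By Minkowski's and Jensen's inequalities,
\[
\sqrt F\le\sqrt{U+L^2\eta}+\sqrt{\delta_L}.
\]
Since $n=o(d^{D-1})$, we have $\eta\to200\sqrt D\,r^{D-2}\ln B$ as $d\to\infty$. Letting $d\to\infty$, then $r\to0$, then $L\to\infty$, we get $F\le U+o(1)$ uniformly over protocols.

Finally,
\[
g_i^2\rho_i^{D-2}\le\rho^{D-2}g_i^2+(1-\rho^{D-2})\,g_i^2\one\{\rho_i>\rho\}.
\]
For a uniformly random record $i$, the variable $g_i$ is standard normal and the event $\{\rho_i>\rho\}$ has probability at most $p$. Among such events, $\{|g_i|>t_p\}$ maximizes the integral of $g_i^2$. Hence $U\le\rho^{D-2}+(1-\rho^{D-2})\Psi(p)$. With~\eqref{eq:vt}, this is the claimed bound.

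If $\acc(\Pi)\to1$, the bound gives $(1-\Psi(p))(1-\rho^{D-2})\le\delta$ for some positive $\delta\to0$ not depending on $\rho$. Choosing $\rho^{D-2}=1-\sqrt\delta$ gives $\Psi(p)\ge1-\sqrt\delta$, and so $p\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of (a)]
Implied constants may depend on $B,D,p,q$, but not on $f$. We write $t=t_p$ and $\Psi=\Psi(p)$, and $\gamma$ denotes the standard normal density. We use hypercontractivity on product spaces~\cite[Chapter 10]{odonnell}: there is a constant $C(B,D)$ such that $\E_x h(x)^4\le C(B,D)\norm h^4$ for all $h\in\mathcal G$.

\emph{The protocol.} In the first round, a fixed set of $N_0=\lceil N(K/N)^{1/4}\rceil=o(N)$ records is published. Let $\tilde\theta$ be the average of $y\Phi(x)$ over them, and put $\tilde f=\langle\tilde\theta,\Phi\rangle$ and $h=f-\tilde f$. The coefficient vector of $h$ is an average of $N_0$ independent centered vectors $V_i$ with $\E\norm{V_i}^4\le16K^2\E y^4=O(K^2)$. Since $\E\norm{\sum V_i}^4\le N_0\E\norm{V_1}^4+3N_0^2(\E\norm{V_1}^2)^2$, we have
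\begin{equation}\label{eq:pilot}
\E\norm h^4=O\big((K/N_0)^2\big)=o(K/N).
\end{equation}
In the second round, the residual $e_i=y_i-\tilde f(x_i)=h(x_i)+g_i$ of each of the other $N_1=N-N_0$ records is published. If $|e_i|>t$, all its features are published. Otherwise each feature is published independently with probability $q$.

Suppose that $\Phi_k$ involves $D_k\le D$ features, and let $Q_{ik}$ indicate that all of them are published for record $i$. Put $q_k=q^{D_k}$ (with $0^0=1$) and $c_k=\Psi+(1-\Psi)q_k$. Then $c_k\ge c:=\Psi+(1-\Psi)q^D>0$. The output has coefficients
\[
\hat\theta_k=\tilde\theta_k+\frac1{N_1c_k}\sum_ie_iQ_{ik}\Phi_k(x_i).
\]

\emph{Accuracy.} Condition on the pilot. For $j=1,2$, let $m_j(v)=\E[(v+g)^j\one\{|v+g|>t\}]$. If $t=\infty$, these functions vanish. Otherwise $m_j(v)=\E(v+g)^j-\int_{-t}^te^j\gamma(e-v)\,de$, which has a bounded second derivative. Moreover, $m_1$ is odd with $m_1'(0)=\Psi$, and $m_2$ is even with $m_2(0)=\Psi$. Thus $\Delta(v)=m_1(v)-\Psi v$ is $O(v^2)$, and
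\[
\E[e_iQ_{ik}\mid x_i]=c_kh(x_i)+(1-q_k)\Delta(h(x_i)),\qquad
\E[e_i^2Q_{ik}\mid x_i]=c_k+O(h(x_i)^2).
\]
By Bessel's inequality, the squared bias of $\hat\theta$ is at most $c^{-2}\E_x\Delta(h(x))^2=O(\norm h^4)$. Since $\norm{\Phi(x)}^2=K$, its total variance is at most $(K/N_1)(1/c+O(\norm h^2))$. By~\eqref{eq:pilot}, the risk is at most $(1+o(1))K/(cN)$.

\emph{Exposure.} The pilot records, and the records with $|e_i|>\min\{t,d\}$, form an expected fraction of at most $p+o(1)$. Consider a second-round record on the event $|e_i|\le\min\{t,d\}$. Condition on all other records and on all coins except those choosing its set $J$ of published features. The list for its party is then a function of $e_i$, $J$ and the features in $J$.

Put $\delta=(\rho-q)/2$. For a fixed value of $e_i$ and uniform $x_i$, exposure requires that $|J|>(q+\delta)d$, or that the unpublished features contribute more than $\delta$ in absolute value to the overlap with some guess. By Hoeffding's inequality, this has probability at most $e^{-2\delta^2d}+2ne^{-\delta^2d/2}$. The density of $(x_i,e_i)$ with respect to the product of the uniform and Lebesgue measures is at most $1$. Integrating over $|e_i|\le d$ multiplies the bound by at most $2d$, which leaves $o(1)$.
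\end{proof}

\begin{proof}[Proof of (b)]
Let $\epsilon=\max\{K/N,\,K/(nd),\,1/n\}^{1/2}\to0$. Each party splits its data into blocks of sizes $n_0=\lceil\epsilon n\rceil$ and $n_1=n-n_0$. Start from $f_0=0$. In round $j\in\{0,1\}$, each party publishes
\[
\sum_{i\in\text{block }j}(y_i-f_j(x_i))\Phi(x_i)+\mathcal N(0,\epsilon n_j\,\mathrm{Id}_K).
\]
The coefficients of $f_{j+1}$ are those of $f_j$ plus the sum of these messages divided by $Mn_j$. This estimate is conditionally unbiased, so
\[
\E\big[\norm{f_{j+1}-f}^2\mid f_j\big]\le\frac{K\,(1+\norm{f_j-f}^2+\epsilon)}{Mn_j}.
\]
Hence $\E\norm{f_1-f}^2\le3K/(\epsilon N)\to0$, and the output $f_2$ has risk at most $(1+o(1))K/N$. The case $M=1$ gives the upper bound for ALL-IN.

Fix $f$. Gaussian noise of variance $\sigma^2$ per coordinate, added to a vector of total variance $V$, lets through at most $V/(2\sigma^2)$ nats. Given the earlier messages, each message therefore carries at most $K(1+\E\norm{f_j-f}^2)/(2\epsilon)\le K/\epsilon$ nats about the data. Since the records are independent,
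\[
\sum_iI(x_i;\tau)\le2MK/\epsilon=o(Nd).
\]
If $x_i$ were independent of $\tau$, it would be exposed with probability at most $p_0=2ne^{-d\rho^2/2}$. By data processing for relative entropy, it is exposed with probability at most $(I(x_i;\tau)+\ln2)/\ln(1/p_0)$. The denominator is $\Omega(d)$, so the average over $i$ is $o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
\begin{proof}
Let $\PP_0$ be the law under which all labels are independent fair signs. We run Algorithm~\ref{alg:attack} with the population $\PP_0$, so the attack does not depend on $S$. Let $C_m$ be the number of records of $P_m$ that it $\rho$-exposes, and let $C=\sum_mC_m$. Note that $n\alpha^2=\Gamma/M\to0$.

A classifier with excess error at most $\alpha/8$ has correlation at least $3/4$ with $\chi_S$. By Parseval's identity this holds for at most one $S$. So a protocol that learns identifies $S$ with probability at least $1/2$.

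\emph{Step 1: distinguishing from $\PP_0$ requires exposure.} Consider any protocol. Let
\[
\ell_{m,S}=\prod_{i\in I_m}(1+\alpha y_i\chi_S(x_i)),\qquad
\xi_{m,S}=\E_0[\ell_{m,S}\mid\tau]-1,\qquad
V=\frac1{K_D}\sum_S\sum_m\E_0\xi_{m,S}^2 .
\]
Under $\PP_0$, the remainder $\ell_{m,S}-1-\alpha\sum_iy_i\chi_S(x_i)$ has second moment $(1+\alpha^2)^n-1-n\alpha^2\le(n\alpha^2)^2$. Applying Lemma~\ref{lem:key} with $w_i=y_i$ and $r=\rho$ gives
\[
V\le2\alpha^2\,\E_0C+2\Gamma\eta+2\Gamma^2/M .
\]
The lemma applies because $1/\rho$ and $D$ are polylogarithmic. For the same reason, the first term of $\Gamma\eta$ is $(1+o(1))\,2\cdot10^{-4}\ln2$ and the third is $o(1)$. The second is $o(1)$ because $nd(52D/d)^D\le(52D\,d^{-2(1-\beta)/3})^D$. For large $d$ we obtain
\begin{equation}\label{eq:V}
V\le2\alpha^2\,\E_0C+5\cdot10^{-4}.
\end{equation}

Next we prove a variant of the cut-and-paste bound of~\cite{jayram,braverman}. By the product property, the likelihood ratio of $\tau$ under $\PP_S$ against $\PP_0$ is $\Lambda_S=\prod_m(1+\xi_{m,S})$, and the $\xi_{m,S}$ for different $m$ are orthogonal under $\PP_0$. We claim that
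\[
(1-\Lambda_S)_+\le\Big|\sum_m\xi_{m,S}\Big|+4\sum_m\xi_{m,S}^2 .
\]
This is trivial if $\sum_m\xi_{m,S}^2\ge1/4$. Otherwise every $|\xi_{m,S}|\le1/2$, and $\ln(1+\xi)\ge\xi-\xi^2$ gives $\Lambda_S\ge1+\sum_m\xi_{m,S}-\sum_m\xi_{m,S}^2$. Taking expectations and averaging over $S$, we get
\begin{equation}\label{eq:tv}
\frac1{K_D}\sum_S\mathrm{TV}\big(\PP_S(\tau\in\cdot),\PP_0(\tau\in\cdot)\big)\le\sqrt V+4V .
\end{equation}

\emph{Step 2: stopping the protocol.} For a prefix of the transcript, let $\nu_m$ be the conditional law of $I_m$ under $\PP_0$. Let $c_m\in[0,n]$ be the expected number of $\rho$-exposed records when the data and the guesses are independent draws from $\nu_m$. Put $Q=N/(1000\,\Gamma)=10^{-3}/\alpha^2$.

Initially $\sum_mc_m\le2Nne^{-d\rho^2/2}<Q$. By the product property, a message raises this sum by at most $n$. Halt the given protocol as soon as $\sum_mc_m\ge Q$. The result is again a protocol, and the observer can compute its transcript from the original one. In this step and the next, the attack and all quantities refer to the stopped protocol.

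We have $\E_0C=\E_0\sum_mc_m\le Q+n$. So $V\le0.003$ by~\eqref{eq:V}, and the right side of~\eqref{eq:tv} is less than $0.1$. Under $\PP_0$, the protocol names a uniformly random $S$ with probability at most $1/K_D$. Hence under $\PP_S$, on average over $S$, it identifies $S$ without being halted with probability at most $0.1+1/K_D$. The original protocol learns, so halting has average probability at least $1/3$. Therefore
\begin{equation}\label{eq:halt}
\frac1{K_D}\sum_S\E_S\sum_mc_m\ge Q/3 .
\end{equation}

\emph{Step 3: exposure under the true law.} Let $\PP_S^m$ be the law under which $I_m$ follows $\PP_0$ and the other datasets follow $\PP_S$. The squared Hellinger distance $H^2=\int(\sqrt{d\PP}-\sqrt{d\PP'})^2$ between the two laws of one record is at most $\alpha^2$. By subadditivity and data processing, it is at most $n\alpha^2$ between $\PP_S$ and $\PP_S^m$, jointly for the data, transcript and guesses. For $0\le Y\le n$ and any two laws, $\E Y\le2\E'Y+2nH^2$. In both directions, then,
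\begin{equation}\label{eq:hell}
\E'Y\ge\tfrac12\E Y-n^2\alpha^2 .
\end{equation}
The density of $\PP_S^m$ against $\PP_0$ depends only on the other datasets. By the product property, the conditional law of $I_m$ given $\tau$ under $\PP_S^m$ is still $\nu_m$, so $\E_S^mC_m=\E_S^mc_m$. Applying~\eqref{eq:hell} to $C_m$ and then to $c_m$ gives
\[
\E_SC_m\ge\tfrac14\E_Sc_m-\tfrac32n^2\alpha^2 .
\]
Now $Mn^2\alpha^2=(N/\Gamma)(\Gamma^2/M)=o(Q)$. Summing over $m$ and using~\eqref{eq:halt}, the average of $\E_SC$ is at least $Q/12-o(Q)\ge Q/13$. This is the first claim.

\emph{Step 4: one-round protocols.} Here we use the original protocol without stopping. Given the public coins, the parties' messages are independent under each law. The relative entropy of the transcript under $\PP_S$ against $\PP_0$ is therefore
\[
\sum_m\E_0\big[(1+\xi_{m,S})\ln(1+\xi_{m,S})\big]\le\sum_m\E_0\xi_{m,S}^2 .
\]
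So $I(S;\tau)\le V$, and Fano's inequality gives $V\ge\frac12\ln K_D-\ln2$. By~\eqref{eq:V}, $\E_0C\ge\ln K_D/(5\alpha^2)$ for large $d$. The law of $C_m$ depends only on the law of $I_m$, so $\E_S^mC_m=\E_0C_m$. By~\eqref{eq:hell},
\[
\E_SC\ge\tfrac12\E_0C-Mn^2\alpha^2\ge\frac{N\ln K_D}{11\,\Gamma}.\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:bits}}\label{app:bits}
\begin{proof}
By Theorem~\ref{thm:lower}, for some $\rho\to1$ there are a target $f$ and an attack that $\rho$-exposes an expected fraction $1-o(1)$ of the records. An exposed feature vector differs in at most $(1-\rho)d$ places from one of $n$ guesses or, when $B=2$, from the complement of one. This leaves $2^{o(d)}$ possibilities. The guesses are independent of the data given $\tau$. With entropies in bits, it follows that
\[
H(x_i\mid\tau)\le1+o(d)+\PP(\text{record $i$ is not exposed})\,d\log_2B .
\]
Summing over $i$ gives $H(x_1,\dots,x_N\mid\tau)=o(Nd)$. Removing $b$ bits from the conditioning raises this entropy by at most $b$. The unconditional entropy is $Nd\log_2B$, and the claim follows.
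\end{proof}

\end{document}
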